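# Exact rate of uniform approximation by shallow neural networks on the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many neurons a network with one hidden layer needs to approximate a function uniformly on $\mathbb R^d$, $d\ge2$. First, we show that for every nonzero square integrable function the error with $n$ neurons is at least $cn^{-d/(2d-2)}$, whatever the activation function. Second, we attain this order, with no logarithmic loss, for all sufficiently smooth and decaying functions, using ReLU, the logistic function or other common activations. We obtain a Jackson theorem for $C_0(\mathbb R^d)$, which for $d\ge3$ holds with the $r$th modulus of smoothness exactly when $r\le(d+1)/2$. We also find the saturation exponent of $C_0\cap L^p$ for every $p$. Finally, we determine the saturation order of weighted approximation, up to a dilation of the weight, for every decreasing radial weight whose Bernstein integral converges.

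**Keywords:** feedforward neural networks; ridge functions; approximation rate; saturation; unbounded domains; weighted approximation

**Mathematics Subject Classification:** 41A25, 41A30, 41A40, 41A63

## 1. Introduction

A feedforward neural network with one hidden layer, or shallow network, is a function

$$N(x)=\sum_{j=1}^n c_j\,\sigma(a_j\cdot x+b_j),\qquad x\in\mathbb R^d, \tag{1.1}$$

where $a_j\in\mathbb R^d$, $b_j,c_j\in\mathbb R$, and $\sigma$ is a continuous activation function. It is a special sum of $n$ ridge functions $g_j(\theta_j\cdot x)$. The complexity problem asks how the error of approximation depends on $n$. On compact sets, smoothness $r$ gives the order $n^{-r/d}$ for logistic networks [1] and $n^{-r/(d-1)}$ for sums of ridge functions [2]. In particular, infinitely smooth functions are approximated faster than any power of $1/n$.

Much less is known on unbounded sets. On the real line, Cao, Li, Zhao and Lv [3] and Jiang [4] used networks with an additional normalizing layer. Write $\varepsilon_f(R):=\sup_{|x|\ge R}|f(x)|$, and let $\omega_r$ be the $r$th uniform modulus of smoothness. For functions vanishing at infinity, Jiang's estimate reads as follows.

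**Theorem 1.1** ([4])**.** *Let $f\in C_0(\mathbb R)$, $0<h<1$, and*

$$g(x)=\sum_{|j|\le n}f(jh)\,e^{-|x-jh|/h}\Big/\sum_{|j|\le n}e^{-|x-jh|/h}.$$

*Then $\|f-g\|_\infty\le C\big(\omega_1(f,h)+\varepsilon_f(nh)+e^{-(1-h)n}\|f\|_\infty\big)$.*

Jiang also treated weights $e^{-Q}$, and observed that these networks remain dense when the Bernstein integral converges,

$$\int_1^\infty \frac{Q(t)}{t^2}\,dt<\infty, \tag{1.2}$$

although polynomials then do not.

In several variables there is a new obstacle: a neuron is constant on hyperplanes, so its effect does not die out at infinity. Density nevertheless survives. Ito [5] proved this for sigmoidal functions, and van Nuland obtained the following general result.

**Theorem 1.2** ([6])**.** *If $\sigma$ is continuous, not affine, and asymptotically affine at $\pm\infty$, then every $f\in C_0(\mathbb R^d)$ is a uniform limit on $\mathbb R^d$ of networks (1.1).*

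This theorem gives no rate. Sampling arguments give the order $n^{-1/2}$ for classes of Barron type in weighted integral norms [7, 8]. Mhaskar and Poggio [9] estimated the error of ReLU networks with the weight $(1+|x|^2)^{-1/2}$. To our knowledge, the true order of uniform approximation on $\mathbb R^d$ was not known even for the Gaussian.

We show that this order depends neither on the function nor on the activation. For every nonzero Schwartz function $f$ on $\mathbb R^d$, $d\ge 2$, and for all the activations in Example 3.1,

$$\inf_{N\text{ as in (1.1)}}\ \sup_{x\in\mathbb R^d}|f(x)-N(x)|\ \asymp\ n^{-\frac{d}{2(d-1)}}. \tag{1.3}$$

Thus accuracy $\varepsilon$ costs $\asymp\varepsilon^{-2+2/d}$ neurons. No other choice of activation does better.

Throughout, $d\ge2$, the target functions are real, and

$$m:=n^{1/(d-1)},\qquad \langle x\rangle:=1+|x|,\qquad \hat f(\xi):=\int f(x)e^{-i\xi\cdot x}dx .$$

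We write $B_R$ for the closed ball of radius $R$ about the origin, $\mathbb S$ for the unit sphere, and $d\theta$ for its normalized measure. Let $\mathcal N_n^\sigma$ be the set of networks (1.1). Let $\mathcal R_n\supset\mathcal N_n^\sigma$ be the set of sums $\sum_{j=1}^ng_j(\theta_j\cdot x)$ with $\theta_j\in\mathbb S$ and $g_j\in C(\mathbb R)$. A *weight* is a function $w(x)=W(|x|)=e^{-Q(|x|)}$ with $Q\ge0$ nondecreasing. Put

$$E_n^\sigma(f)_w:=\inf_{N\in\mathcal N_n^\sigma}\|w(f-N)\|_\infty,\qquad E_n(f)_w:=\inf_{N\in\mathcal R_n}\|w(f-N)\|_\infty ,$$

and omit $w$ when $w=1$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $x$.

The paper is arranged as follows. Section 2 gives a lower estimate on finite balls. Section 3 gives a pointwise upper estimate on the whole space, from which (1.3) and the Jackson theorem follow, and then settles the saturation exponents. Section 4 deals with weights. Section 5 gives an example and shows that two neurons in a second hidden layer remove the saturation.

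## 2. Neural networks on finite balls

A shallow network can follow a square integrable function only up to a distance of order $m$.

**Theorem 2.1.** *Let $0\ne f\in L^2(\mathbb R^d)$. There are $c,A>0$, depending only on $f$, such that for all $n\ge1$ and $N\in\mathcal R_n$,*

$$\|f-N\|_{L^2(B_{Am})}\ge c. \tag{2.1}$$

*Consequently, for every weight $w$,*

$$E_n(f)_w\ge c\,m^{-d/2}\,W(Am). \tag{2.2}$$

**Remark 2.1.** (1) Nothing is assumed about the directions, the size of the coefficients, or the growth of the ridge functions.

(2) For radial functions on a ball, related lower estimates are due to Oskolkov [10] and to Konovalov, Leviatan and Maiorov [11]. Test functions with vanishing projections are familiar from tomography [12]. Eldan and Shamir [13] based their depth separation on the fact that the spectrum of a shallow network lies on finitely many lines.

We need a polynomial of the kind used in lower estimates for cubature formulas.

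**Lemma 2.1.** *Let $0\le v\le1$ on $\mathbb S$ and $\int v\,d\theta>0$. For any $\theta_1,\dots,\theta_n\in\mathbb S$ there is an even polynomial $P$ of degree at most $Cm$ such that $|P|\le1$ on $\mathbb S$, $P(\theta_i)=0$ for all $i$, and $\int P^2v\,d\theta\ge c$. The constants depend only on $v$ and $d$.*

*Proof.* Identify antipodal points and use the distance $\rho=\rho(z,\theta):=\arccos|z\cdot\theta|$. For an integer $s\ge1$ put

$$J_z(\theta):=\Big(\frac{\sin s\rho}{s\sin\rho}\Big)^{2d}.$$

This is an even polynomial in $\theta$ of degree $2d(s-1)$, and $0\le J_z\le\min\{1,(2/(s\rho))^{2d}\}$. For some $\eta=\eta(d)\in(0,1)$ we have $J_z\ge1/2$ on the cap $U_z:=\{\theta:\rho(z,\theta)\le\eta/s\}$.

An $L/s$-separated set $Z$ has at most $C2^{i(d-1)}$ points within distance $2^iL/s$ of any point. We may therefore fix $L=L(d)\ge4$ so that, for every such $Z$ and every $\theta$,

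$$\sum_{z\in Z,\ \rho(z,\theta)\ge L/(2s)}J_z(\theta)\le\frac14. \tag{2.3}$$

At most one point of $Z$ is omitted from this sum.

The caps centered at a maximal $\eta/s$-separated set cover $\mathbb S$. That set splits into a number of $L/s$-separated subsets bounded in terms of $d$. One of these subsets, $Z$, satisfies $\sum_{z\in Z}\int_{U_z}v\,d\theta\ge c_0>0$, with $c_0$ independent of $s$. Its caps are disjoint.

Let $a$ be an extreme point of the nonempty polytope

$$\Big\{a\in[-1,1]^Z:\ \sum_{z\in Z}a_zJ_z(\theta_i)=0,\ 1\le i\le n\Big\}.$$

All but at most $n$ coordinates of $a$ equal $\pm1$. Put $P:=\frac45\sum a_zJ_z$. By (2.3), $|P|\le1$, and $|P|\ge1/5$ on $U_z$ whenever $|a_z|=1$. Hence

$$25\int P^2v\,d\theta\ge c_0-Cns^{1-d}.$$

It remains to take $s=\lceil C'm\rceil$ with $C'$ large. □

*Proof of Theorem 2.1.* After a dilation, we may assume that

$$v(\theta):=\min\Big\{1,\int_{\pi/4}^{3\pi/4}|\hat f(t\theta)|^2t^{d-1}dt\Big\}$$

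has positive integral. Apply Lemma 2.1 to the directions $\theta_i$ of $N$. For an integer $1\le D\le Cm$ we can write $P(\xi/|\xi|)^2=P_*(\xi)|\xi|^{-2D}$, where $P_*$ is a homogeneous polynomial of degree $2D$.

The polynomial

$$u(y):=\sum_{i=D}^{2D-1}\binom{2D-1}{i}y^i(1-y)^{2D-1-i}$$

is divisible by $y^D$, maps $[0,1]$ into itself, and is at least $1/2$ on $[1/2,1]$. Define

$$\Psi(\xi):=P_*(\xi)\,\frac{u(\sin^2|\xi|)}{|\xi|^{2D}}.$$

Then $\Psi$ is even, $0\le\Psi\le1$, and $\Psi$ vanishes on the lines $\mathbb R\theta_i$. Moreover,

$$(2\pi)^{-d}\int\Psi|\hat f|^2\ge2c_1$$

with $c_1>0$ depending only on $f$.

The function $u(\sin^2\sqrt z)/z^D$ is entire, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ for $\zeta\in\mathbb C^d$. So $\Psi$ is entire and is $O\big(\langle\zeta\rangle^{2D}e^{4D|\operatorname{Im}\zeta|}\big)$. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution supported in $B_{4D}$.

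Fix $R$ so that $f_0:=f1_{B_R}$ satisfies $\|f\|_2\|f-f_0\|_2\le c_1$, and define $g$ by $\hat g=\Psi\hat f_0$. Then $g$ is real and

$$\operatorname{supp}g\subset B_{R+4D},\qquad \|g\|_2\le\|f\|_2,\qquad \int fg\ge c_1 .$$

Since $\hat g$ vanishes on $\mathbb R\theta_i$, the image of the measure $g\,dx$ under $x\mapsto\theta_i\cdot x$ is zero. Therefore $\int Ng=0$, and

$$c_1\le\int(f-N)g\le\|f\|_2\,\|f-N\|_{L^2(B_{R+4D})}.$$

This proves (2.1). Estimate (2.2) follows because $B_{Am}$ has volume $Cm^d$ and $w\ge W(Am)$ on it. □

## 3. Neural networks on the whole space

Let $k\ge1$ be an integer. We say that $\sigma$ *has order $k$* if some finite linear combination $\psi\not\equiv0$ of functions $\sigma(at+b)$ satisfies:

(i) $\psi(t)\to0$ as $t\to\pm\infty$;

(ii) the distributional derivative $\psi^{(k+1)}$ is a signed measure $\mu$ with $\int\langle t\rangle^Ld|\mu|(t)<\infty$ for every $L$.

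Integration from $\pm\infty$ shows that $\psi,\dots,\psi^{(k)}$ decrease faster than any power. In particular, order $k$ implies every smaller order. We take $\psi^{(k)}$ right continuous.

**Example 3.1.** ReLU, leaky ReLU and ELU have order $1$. The logistic function, $\tanh$, softplus, GELU and SiLU have every order. In all these cases a second difference of $\sigma$ serves as $\psi$. The function $\max(t,0)^k$ has order $k$, with a B-spline as $\psi$.

Fix $k$ and a number $\beta$ with

$$0\le\beta<k-\frac{2k+1}{2d},\qquad\text{and put}\quad \gamma:=\frac{d+2\beta}{2(d-1)},\quad \kappa:=k+d+3. \tag{3.1}$$

The value $\beta=0$ is always allowed. For $r>0$ let $r':=\lceil r\rceil-1$. Denote by $\|f\|_{(r)}$ the least $M$ such that

$$|\partial^\alpha f(x)|\le M\langle x\rangle^{-\kappa}\quad(|\alpha|\le r'),$$

$$|\partial^\alpha f(x+y)-\partial^\alpha f(x)|\le M|y|^{r-r'}\langle x\rangle^{-\kappa}\quad(|\alpha|=r',\ |y|\le1).$$

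**Theorem 3.1.** *Let $\sigma$ have order $k$, let (3.1) hold, and let $\|f\|_{(r)}<\infty$ with $r\ne d\gamma$. For every $n\ge1$ there is $N\in\mathcal N_n^\sigma$ such that, for all $x\in\mathbb R^d$,*

$$|f(x)-N(x)|\le C\|f\|_{(r)}\,m^{-d/2}\min\Big\{1,\frac{\langle x\rangle}{m}\Big\}^{\beta}\qquad\text{if }r>d\gamma, \tag{3.2}$$

$$|f(x)-N(x)|\le C\|f\|_{(r)}\,n^{-r/d}\langle x\rangle^\beta\qquad\text{if }r<d\gamma. \tag{3.3}$$

*The constant depends only on $d,\sigma,k,\beta,r$.*

Taking $k=1$, $\beta=0$ and using (2.2), we obtain (1.3) in a stronger form.

**Corollary 3.1.** *Let $\sigma$ have order $1$. If $f\ne0$ and $\|f\|_{(r)}<\infty$ for some $r>d^2/(2d-2)$, then*

$$E_n^\sigma(f)\asymp E_n(f)\asymp n^{-d/(2d-2)}.$$

**Corollary 3.2.** *Let $\sigma$ have order $1$ and let $r$ be a positive integer. If $r<d^2/(2d-2)$, then for all $f\in C_0(\mathbb R^d)$, $R>0$ and $n\ge1$,*

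$$E_n^\sigma(f)\le C_{d,\sigma,r}\big(\omega_r(f,Rn^{-1/d})+\varepsilon_f(R)\big). \tag{3.4}$$

*If $r>d^2/(2d-2)$, then (3.4) is false for every activation function.*

**Remark 3.1.** (1) Estimate (3.4) carries Theorem 1.1 over to $\mathbb R^d$ with a single hidden layer, and it makes Theorem 1.2 quantitative for activations of order $1$. It always holds for $r=1$. For $d\ge3$ it holds if and only if $r\le(d+1)/2$.

(2) We remove neurons by repeated partial coloring. This scheme goes back to Spencer [14] and Matoušek [15], and Siegel [16] applied it to shallow networks on a ball. The new point is a covering of all of $\mathbb R^d$ by $O(n)$ cells, on each of which the neurons have a small envelope after a Taylor polynomial is removed.

Call a class $\mathcal F$ of functions *$A$-regular with envelope $G$*, where $A\ge1$, if two conditions hold. First, $|g|\le G$ for all $g\in\mathcal F$. Second, for every finitely supported positive measure $P$ and $0<\epsilon\le1$, the class can be covered by at most $(A/\epsilon)^A$ sets of $L^2(P)$-diameter at most $\epsilon\|G\|_{L^2(P)}$. We use two known results.

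**(A)** ([17, Theorem 2.6.7].) If the subgraphs of the functions in $\mathcal F$ form a class of finite VC dimension, then $\mathcal F$ is $A$-regular with any envelope, and $A$ depends only on that dimension.

**(B)** (Lovett and Meka [18, Theorem 4], in the limit $\delta\to0$.) Let finitely many vectors $v_i\in\mathbb R^s$ and numbers $t_i\ge0$ satisfy $\sum_ie^{-t_i^2/16}\le s/16$. Then some $\chi\in[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_i|\le t_i|v_i|$ for all $i$.

**Lemma 3.1.** *Let $\lambda$ be a finite measure on a set $Z$, let $\|\cdot\|$ be the norm of $L^2(\lambda)$, and let $h\in L^2(\lambda)$. Let $M$ be a positive integer and $V$ a space of square integrable functions of dimension at most $M$. Suppose that we have at most $M$ finite classes $\mathcal F_j$ of measurable functions, each $A$-regular with an envelope $G_j\in L^2(\lambda)$.*

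*Then there are at most $128M$ points $z_i$ and numbers $c_i$, with $\sum|c_i|\le\lambda(Z)^{1/2}\|h\|$, such that*

$$\mathcal D(g):=\int gh\,d\lambda-\sum_ic_ig(z_i)$$

*vanishes on $V$ and satisfies $|\mathcal D(g)|\le C_AM^{-1/2}\|h\|\,\|G_j\|$ for $g\in\mathcal F_j$.*

*Proof.* Assume $\|h\|>0$, and put

$$\varrho:=\frac12\Big(\frac{h^2}{\|h\|^2}+\frac1{\lambda(Z)}\Big),\qquad u:=\frac h\varrho,\qquad d\nu:=\varrho\,d\lambda.$$

Then $\nu$ is a probability measure, $h\,d\lambda=u\,d\nu$, and

$$|u|\le\lambda(Z)^{1/2}\|h\|,\qquad \|uG_j\|_{L^2(\nu)}\le\sqrt2\,\|h\|\,\|G_j\|.$$

Replacing $P$ by $u^2P$ in the definition shows that $u\mathcal F_j$ is $A$-regular with envelope $|u|G_j$. Rename $uV$, $u\mathcal F_j$, $|u|G_j$ as $V$, $\mathcal F_j$, $G_j$, and put $\Gamma_j:=\|G_j\|_{L^2(\nu)}$. It suffices to find a probability measure with at most $128M$ atoms whose integrals agree with those of $\nu$ exactly on $V$, and up to $C_AM^{-1/2}\Gamma_j$ on $\mathcal F_j$.

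The mean of an integrable random vector lies in the convex hull of its range. Hence some finitely supported probability measure $P=\sum_{i=1}^sp_i\delta_{z_i}$ agrees with $\nu$ on $V$, on all $\mathcal F_j$ and on all $G_j^2$. Suppose $s>128M$. The set $I:=\{i:p_i\le2/s\}$ has at least $s/2$ elements. To a function $g$ associate the vector $v_g:=(p_ig(z_i))_{i\in I}$. Then

$$|v_g|\le(2/s)^{1/2}\|g\|_{L^2(P)}.$$

For $l\ge1$ choose a $2^{-l}\Gamma_j$-net of $\mathcal F_j$ in $L^2(P)$, consisting of at most $(A2^l)^A$ members of $\mathcal F_j$. Let $\pi_lg$ be a member nearest to $g$, and put $\pi_0g:=0$. Since the classes are finite, there is $l_*$ such that $\pi_{l_*}g=g$ on the support of $P$ for all $g$. For given $j$ and $l$, there are at most $(A2^l)^{2A}$ differences $\pi_lg-\pi_{l-1}g$, each of norm at most $3\cdot2^{-l}\Gamma_j$.

For $l\le l_*$, give the vectors of these differences the threshold $t_l=C_A\sqrt l$, where $C_A$ is chosen so that $(A2^l)^{2A}e^{-t_l^2/16}\le2^{-l}$. Give the threshold $0$ to the vectors of the constant $1$, of all $G_j^2$, and of a basis of $V$. The sum in (B) is at most $3M+1\le|I|/16$, so (B) provides $\chi\in[-1,1]^I$. After a possible change of sign, at least $s/8$ of its coordinates equal $-1$.

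Replace $p_i$ by $p_i(1+\chi_i)$ for $i\in I$. The result is a probability measure with at most $7s/8$ atoms and with unchanged integrals on $V$ and on all $G_j^2$. The integral of $g\in\mathcal F_j$ changes by at most

$$\sum_{l\ge1}t_l\,(2/s)^{1/2}\,3\cdot2^{-l}\Gamma_j\le C_As^{-1/2}\Gamma_j.$$

Repeat this step until at most $128M$ atoms remain. The errors are bounded by a geometric series with sum at most $C_AM^{-1/2}\Gamma_j$. □

The transform $\hat\psi$ is smooth and not identically zero. After dilating $\psi$, we fix $q>1$ such that $\hat\psi(t)\ne0$ for $1/q\le|t|\le q$. Put $\ell:=k+2$. Since $\theta\cdot\omega$ has a bounded density on $[-1/2,1/2]$, we have

$$\int_{\mathbb S}\big(1+t|\theta\cdot\omega-v|\big)^{-2}d\theta\le\frac C{1+t},\qquad \omega\in\mathbb S,\ |v|\le\tfrac14,\ t\ge0. \tag{3.5}$$

**Lemma 3.2.** *Let $K,T\ge1$. Let $F$ be continuous and integrable, with $\hat F$ supported in $\{1/q\le|\xi|\le q\}$ and $\Theta:=K^{-d/2}\|\langle\cdot/K\rangle^\ell F\|_2<\infty$. Then a network $N$ with activation $\sigma$ and at most $CK^dT^{d-1}$ neurons satisfies*

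$$|F(x)-N(x)|\le C\,\Theta\,T^{-d/2}\min\Big\{1,\frac{\langle x/K\rangle}T\Big\}^\beta,\qquad x\in\mathbb R^d. \tag{3.6}$$

*The constants do not depend on $F$, $K$ or $T$.*

*Proof.* We may assume $T=2^J$ with an integer $J\ge0$. Fourier inversion in polar coordinates gives

$$F(x)=\int_{\mathbb S}\int_{\mathbb R}\psi(\theta\cdot x-b)H(\theta,b)\,db\,d\theta,\qquad H(\theta,b):=c_d\int_{\mathbb R}\frac{\hat F(t\theta)|t|^{d-1}}{\hat\psi(t)}e^{itb}dt. \tag{3.7}$$

The function $H$ is real. On $Z:=\mathbb S\times\mathbb R$ put $d\lambda:=\langle b/K\rangle^{-2\ell}db\,d\theta$ and $h:=\langle b/K\rangle^{2\ell}H$. Plancherel's theorem, first in $b$ and then in $x$, gives

$$\|h\|^2=\iint\langle b/K\rangle^{2\ell}H^2\,db\,d\theta\le C\sum_{|\alpha|\le\ell}K^{-2|\alpha|}\|\partial^\alpha\hat F\|_2^2\le CK^d\Theta^2. \tag{3.8}$$

We now cover $\mathbb R^d$ by cells and attach a class of functions on $Z$ to each cell.

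**Case 1.** $|x|\le KT$. Let $X_0:=B_K$ and $X_j:=\{2^{j-1}K\le|x|\le2^jK\}$ for $1\le j\le J$. Put

$$a:=\frac{2\beta+1}{2k+1},\qquad\delta_j:=\tfrac14\,2^{-a(J-j)}.$$

Condition (3.1) says that $ad<d-1$. Cover $X_j$ by cells

$$\Big\{\rho\omega\in X_j:\ \rho\ge0,\ \omega\in\mathbb S,\ |\rho-\rho_0|\le2^j\delta_j,\ |\omega-\omega_0|\le\frac{\delta_j}{2^jK}\Big\},\qquad x_0=\rho_0\omega_0\in X_j.$$

At most $CK^d2^{j(d-1)}\delta_j^{-d}$ cells are needed. The sum of these numbers over $j$ is at most $CK^dT^{d-1}$.

For $x$ in such a cell,

$$|\theta\cdot(x-x_0)|\le\Delta:=\delta_jY,\qquad Y:=1+2^j|\theta\cdot\omega_0|.$$

Put $t_0:=\theta\cdot x_0-b$ and write

$$\psi(\theta\cdot x-b)=\sum_{i=0}^k\frac{\psi^{(i)}(t_0)}{i!}\big(\theta\cdot(x-x_0)\big)^i+g_x(\theta,b). \tag{3.9}$$

The Taylor polynomial lies in the span of the bounded functions $\theta^\alpha\psi^{(|\alpha|)}(t_0)$, $|\alpha|\le k$. Let $V$ be spanned by these functions for all cells of Case 1. The class attached to the cell is $\{g_x\}$.

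Define

$$G(\theta,b):=\Delta^k\,|\mu|\big([t_0-\Delta,t_0+\Delta]\big).$$

The Taylor remainder of $\psi$ vanishes at $t_0$ and has Lipschitz constant at most $G/\Delta$ on this interval. Thus $|g_x|\le G$.

Split the cell into at most $(C/\epsilon)^d$ parts, in each of which $\rho$ varies by at most $\epsilon2^j\delta_j$ and $\omega$ by at most $\epsilon\delta_j/(2^jK)$. For $x,x'$ in one part we have $|\theta\cdot(x-x')|\le2\epsilon\Delta$, and so $|g_x-g_{x'}|\le2\epsilon G$. Hence the class is $A$-regular with $A=A(d)$.

To estimate $\|G\|$, put $y:=\theta\cdot x_0$. We have $Y\le2\langle y/K\rangle$, and therefore $\Delta\le(K+|y|)/2$. If $|s-t_0|\le\Delta$, it follows that $K+|y|\le2(K+|b|+|s|)$, whence $Y\le4\langle b/K\rangle\langle s\rangle$. By Fubini's theorem and (ii),

$$\int G^2\langle b/K\rangle^{-2\ell}db\le\Delta^{2k}|\mu|(\mathbb R)\int2\Delta\Big(\frac{4\langle s\rangle}Y\Big)^{2\ell}d|\mu|(s)\le C\delta_j^{2k+1}Y^{-3}.$$

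Now (3.5) gives

$$\|G\|^2\le C\delta_j^{2k+1}2^{-j}\le CT^{-1}(2^j/T)^{2\beta}. \tag{3.10}$$

**Case 2.** $|x|\ge KT$. Write $x=\omega/u$ with $\omega\in\mathbb S$ and $0<u\le1/(KT)$. Cover this region by at most $CK^dT^{d-1}$ cells of the form

$$|\omega-\omega_0|\le\frac1{KT},\qquad|u-u_0|\le\frac1{K^2T},\qquad\text{where }0<u_0\le\frac1{KT}.$$

The class attached to a cell consists of the functions $\psi(\theta\cdot x-b)$ themselves. Put $U:=KT|\theta\cdot\omega_0-bu_0|$. For $t=\theta\cdot x-b$ we have

$$|t|\ge KT|\theta\cdot\omega-bu|\ge U-\langle b/K\rangle,\qquad\text{so}\qquad\frac1{\langle t\rangle}\le\frac{2\langle b/K\rangle}{1+U}.$$

Choose $C_0$ with $|\psi'(t)|\le C_0\langle t\rangle^{-2}$, and write $\psi=\psi_1-\psi_2$ with $\psi_2(t):=C_0/\langle t\rangle$. Both $\psi_i$ lie between $0$ and $2C_0/\langle t\rangle$, are nondecreasing for $t\le0$, and are nonincreasing for $t\ge0$. Thus

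$$G:=\frac{4C_0\langle b/K\rangle}{1+U}$$

is an envelope for the classes generated by $\psi$, $\psi_1$ and $\psi_2$.

For fixed $(\theta,b,v)$, the condition $v<\psi_i(\theta\cdot x-b)$ says that $\theta\cdot x$ lies in an interval. An arrangement of $2s$ hyperplanes in $\mathbb R^d$ has $O(s^d)$ faces, so the subgraphs cut out only $O(s^d)$ subsets from $s$ points. Their VC dimension is therefore bounded in terms of $d$. By (A), the classes generated by $\psi_1$ and $\psi_2$, and hence the class generated by $\psi$, are $A$-regular with $A=A(d)$.

Since $\ell\ge3$,

$$\|G\|^2\le C\iint\langle b/K\rangle^{-4}(1+U)^{-2}db\,d\theta .$$

Where $|bu_0|\le1/4$, integrate first in $\theta$ by (3.5); the result is at most $CK/(KT)$. Where $|bu_0|>1/4$, use $\langle b/K\rangle^{-4}\le4Ku_0$ and $\int_{\mathbb R}(1+U)^{-2}db=2/(KTu_0)$. Together these give

$$\|G\|^2\le C/T. \tag{3.11}$$

We now combine the two cases. Take $M\asymp K^dT^{d-1}$, at least as large as $\dim V$ and the number of cells. Restrict $x$ to a finite set and apply Lemma 3.1. By (3.7)–(3.11), the sum

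$$N(x)=\sum_{i\le128M}c_i\psi(\theta_i\cdot x-b_i)$$

satisfies (3.6) on that set. Here we use $2^j\le2\langle x/K\rangle$ for $x\in X_j$.

Let the finite sets increase to a dense subset of $\mathbb R^d$. The coefficients stay bounded, so along a subsequence all $c_i$, $\theta_i$ and $b_i\in[-\infty,\infty]$ converge. Terms with $|b_i|\to\infty$ tend to zero pointwise. The limit satisfies (3.6) on a dense set, and by continuity everywhere. Each of its terms consists of a fixed number of neurons with activation $\sigma$. □

*Proof of Theorem 3.1.* Let $\|f\|_{(r)}=1$. It suffices to use $Cn$ neurons, since $n$ can then be replaced by $\lfloor n/C\rfloor$, and $N=0$ serves for bounded $n$.

Choose a smooth radial $\varphi$, supported in $\{1/q\le|\xi|\le q\}$, with $\sum_{l\in\mathbb Z}\varphi(q^{-l}\xi)=1$ for $\xi\ne0$. Let $\hat\phi=\varphi$, and define $f_l$ by $\hat f_l=\varphi(q^{-l}\cdot)\hat f$.

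The difference between $f(x-y)$ and its Taylor polynomial of degree $r'$ at $x$ is at most $C|y|^r\langle y\rangle^\kappa\langle x\rangle^{-\kappa}$, and all moments of $\phi$ vanish. Hence

$$|f_l(x)|\le Cq^{-lr}\langle x\rangle^{-\kappa},\qquad l\ge0.$$

For $l<0$ we use instead

$$f_l(q^{-l}x)=q^{ld}\int f(y)\phi(x-q^ly)\,dy,\qquad \int\langle y\rangle^\ell|f(y)|\,dy\le C.$$

Put $K_l:=\max\{1,q^l\}$. Put $a_l:=q^{-lr}$ for $l\ge0$ and $a_l:=q^{ld}$ for $l<0$. In both cases $\|f_l\|_\infty\le Ca_l$, so $f=\sum f_l$ uniformly. Also $F=f_l(q^{-l}\cdot)$ satisfies the assumptions of Lemma 3.2 with $K=K_l$ and $\Theta\le Ca_l$.

Given $n_l>0$, put $T_l:=(n_l/K_l^d)^{1/(d-1)}$. We obtain networks $N_l$ with at most $Cn_l$ neurons and

$$|f_l(x)-N_l(x)|\le Ca_lT_l^{-d/2}\min\{1,\langle x\rangle/T_l\}^\beta, \tag{3.12}$$

where we take $N_l=0$ if $T_l<1$. In both choices below $\sum n_l\le Cn$ and only finitely many $N_l$ are nonzero. We put $N:=\sum N_l$.

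If $r>d\gamma$, take $n_l:=nq^{-\epsilon|l|}$. Then $T_l\le m$, and the right side of (3.12) is at most

$$Ca_l\big(q^{\epsilon|l|}K_l^d\big)^\gamma\,m^{-d/2}\min\{1,\langle x\rangle/m\}^\beta.$$

For small $\epsilon>0$ the sum over $l$ converges, which proves (3.2).

If $r<d\gamma$, define the real number $l_0$ by $q^{dl_0}=n$, and take $n_l:=nq^{-\epsilon|l-l_0|}$. For $l>l_0$ we have $N_l=0$, and these terms contribute at most $Cq^{-rl_0}$. By (3.12), for small $\epsilon>0$ the others contribute at most

$$C\langle x\rangle^\beta n^{-\gamma}\sum_{l\le l_0}a_lK_l^{d\gamma}q^{\epsilon\gamma(l_0-l)}\le C\langle x\rangle^\beta q^{-rl_0}.$$

Since $q^{-rl_0}=n^{-r/d}$, this proves (3.3). □

*Proof of Corollary 3.2.* By dilation, let $R=1$, and put $t:=n^{-1/d}$. Multiplying $f$ by a cutoff gives a continuous $f_*$ supported in $B_2$ with $\|f-f_*\|_\infty\le\varepsilon_f(1)$. Then

$$\Omega:=\omega_r(f_*,t)\le\omega_r(f,t)+2^r\varepsilon_f(1).$$

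The Steklov mean $g$ of $f_*$ of order $r$ and step $t$ is supported in a fixed ball. It satisfies $\|f_*-g\|_\infty\le C\Omega$ and $\|\partial^\alpha g\|_\infty\le Ct^{-r}\Omega$ for $|\alpha|=r$ (see [19]). Because the support is bounded, $\|g\|_{(r)}\le Ct^{-r}\Omega$. Estimate (3.3) with $\beta=0$ gives $E_n^\sigma(g)\le C\Omega$, and (3.4) follows.

For a nonzero $f\in C^\infty$ supported in $B_1$, (3.4) implies $E_n^\sigma(f)=O(n^{-r/d})$. If $r>d^2/(2d-2)$, this contradicts (2.2). □

Theorem 2.1 does not cover functions that decay too slowly to lie in $L^2$. When $d\ge3$, some of them can be approximated better, along a subsequence, than any nonzero Schwartz function. The next theorem gives the exact limits.

**Theorem 3.2.** *Let $2\le p\le d$.*

*(a) If $0\ne f\in C_0\cap L^p$, then $E_n(f)\ge c\,n^{-d/(2d-p)}$ for all $n$.*

*(b) If $0\ne f\in C_0$, then $E_n(f)\ge c/n$ for all $n$.*

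*(c) If $\sigma$ has order $1$, then some nonzero $f\in C_0\cap L^p$ satisfies $E_n^\sigma(f)\le n^{-d/(2d-p)}\log^2n$ for infinitely many $n$.*

**Remark 3.2.** For $1\le p\le\infty$, consider the least exponent $s$ such that every nonzero $f\in C_0\cap L^p$ has $E_n(f)\ge c_fn^{-s}$. By Theorem 3.2 and Corollary 3.1, it equals $d/(2d-2)$ for $p\le2$, equals $d/(2d-p)$ for $2\le p\le d$, and equals $1$ for $p\ge d$.

*Proof of (a) and (b).* Let $N\in\mathcal R_n$ be bounded, and let $\Lambda$ be the union of its lines $\mathbb R\theta_i$, which we may assume distinct. If $\xi\notin\Lambda$, choose $v_i\perp\theta_i$ with $v_i\cdot\xi\ne0$. The identity $\prod_i(v_i\cdot\nabla)N=0$ shows that $\hat N$ vanishes near $\xi$. Thus $\operatorname{supp}\hat N\subset\Lambda$.

Since $f$ is not a polynomial, we can fix $\phi$ with $\hat\phi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $\int f\phi=1$. Let $\chi$ be smooth and equal to $1$ near $\Lambda\cap\operatorname{supp}\hat\phi$, and put $\hat g:=\chi\hat\phi$. Then $\int N(\phi-g)=0$, and so

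$$1\le\Big|\int fg\Big|+\|f-N\|_\infty\big(\|\phi\|_1+\|g\|_1\big). \tag{3.13}$$

For (a), let $R\ge1$. By mollifying an indicator function, choose $\chi$ equal to $1$ within distance $1/R$ of $\Lambda$, equal to $0$ beyond distance $3/R$, and with $|\partial^\alpha\chi|\le C_\alpha R^{|\alpha|}$. The support of $\hat g$ has measure at most $CnR^{1-d}$, so

$$\|\langle\cdot/R\rangle^dg\|_2\le C(nR^{1-d})^{1/2}.$$

Hölder's inequality gives

$$\|g\|_1\le C(nR)^{1/2},\qquad\|g\|_{p/(p-1)}\le C(nR)^{1/2}R^{-d/p}.$$

Take $R=C'n^{p/(2d-p)}$ with $C'$ so large that $|\int fg|\le1/2$. Then (3.13) gives $\|f-N\|_\infty\ge c(nR)^{-1/2}$, which is (a).

For (b), take $\chi(\xi):=\sum_i\chi_0\big(R\operatorname{dist}(\xi,\mathbb R\theta_i)\big)$, where $\chi_0\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. This choice is admissible for large $R$. Each term is the Fourier transform of a measure on $\theta_i^\perp$ whose total variation does not depend on $R$ or $i$. Hence $\|g\|_1\le Cn$. As $R\to\infty$ we have $\|g\|_\infty\to0$, and therefore $\int fg\to0$, because $f\in C_0$. Now (3.13) gives (b). □

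*Proof of (c).* We use the relative deviation inequalities of Vapnik and Chervonenkis (see [20, Section 5]) in the following form. For a probability measure $P$, a VC class of sets and $n\ge2$, some empirical measure $P_n$ with $n$ points satisfies

$$|P(S)-P_n(S)|\le C\Big(\sqrt{P(S)\,n^{-1}\log n}+n^{-1}\log n\Big)$$

for all sets $S$ in the class.

Let $\mathcal S_0$ consist of the real $F$ with $\hat F\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Each such $F$ is a finite sum of dilates of integrals (3.7) with $|H|\le C\langle b\rangle^{-2}$. We have

$$\psi(t)=\int\psi'(s)\,(1_{t>s}-1_{t>0})\,ds.$$

Let $S_{x,s}$ be the set of $(\theta,b)$ on which these two indicators differ for $t=\theta\cdot x-b$. These sets form a VC class, as in Case 2 above. On $S_{x,s}$ we have $\langle\theta\cdot x\rangle\le\langle b\rangle\langle s\rangle$, so (3.5) gives $\iint_{S_{x,s}}|H|\le C\langle s\rangle^3/\langle x\rangle$.

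Apply the deviation inequality to the normalized positive and negative parts of $H$, and integrate against $|\psi'(s)|\,ds$. For large $n$ we get $N\in\mathcal N_n^\sigma$ with

$$|F(x)-N(x)|\le C_F\Big(\sqrt{\frac{\log n}{n\langle x\rangle}}+\frac{\log n}n\Big). \tag{3.14}$$

Put $e_n:=n^{-d/(2d-p)}\log^2n$, and define $R$ by $R^{2d/p-1}=n/\log^2n$. Then $R\le n/\log^2n$. Let $\tilde F$ be $N$ multiplied by a continuous cutoff with values in $[0,1]$, equal to $1$ on $B_R$ and to $0$ outside $B_{2R}$. By (3.14) and the rapid decay of $F$, as $n\to\infty$,

$$\|\tilde F-F\|_\infty\to0,\qquad\|\tilde F-F\|_p\le o(1)+C_F\sqrt{\frac{\log n}n}\,R^{d/p-1/2}\to0,$$

$$\|\tilde F-N\|_\infty\le C_F\sqrt{\frac{\log n}{nR}}=o(e_n).$$

Continuous functions of compact support can be approximated by members of $\mathcal S_0$ in the norm $\|\cdot\|_*:=\|\cdot\|_p+\|\cdot\|_\infty$. Starting from $0\ne F_1\in\mathcal S_0$, we can therefore choose $F_{j+1}\in\mathcal S_0$ and $n_j\uparrow\infty$ such that

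$$E_{n_j}^\sigma(F_{j+1})\le\tfrac12e_{n_j},\qquad\|F_{j+1}-F_j\|_*\le2^{-j-1}\min\{\|F_1\|_\infty,e_{n_1},\dots,e_{n_{j-1}}\}.$$

The limit $f$ is nonzero, lies in $C_0\cap L^p$, and has $E_{n_j}^\sigma(f)\le e_{n_j}$ for all $j$. □

## 4. Weighted approximation on the whole space

We now show that (2.2) is sharp for weights as well. The gain from a weight is its value at a distance of order $m$.

**Theorem 4.1.** *Let $\sigma$ have order $k$, let (3.1) hold, and suppose that $\langle s\rangle^\beta W(s)\le C\langle t\rangle^\beta W(t)$ for $0\le s\le t$. If $f\ne0$ and $\|f\|_{(r)}<\infty$ for some $r>d\gamma$, then*

$$E_n^\sigma(f)_w\asymp E_n(f)_w\asymp n^{-d/(2d-2)}\,W\big(n^{1/(d-1)}\big). \tag{4.1}$$

*Proof.* The assumption gives $W(Am)\ge cW(m)$ and $w(x)\min\{1,\langle x\rangle/m\}^\beta\le CW(m)$. Apply (2.2) and (3.2). □

If $\sigma$ has every order and $f$ is a nonzero Schwartz function, then (4.1) holds for every weight with $W(2t)\ge cW(t)$. For sums of ridge functions we can treat all weights satisfying (1.2).

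**Theorem 4.2.** *Let $w$ be any weight satisfying (1.2), and let $f\ne0$ have $\hat f\in C_c^\infty(\mathbb R^d)$. Then*

$$c\,m^{-d/2}\,W(Cm)\le E_n(f)_w\le C\,m^{-d/2}\,W(cm). \tag{4.2}$$

*Proof.* The lower estimate is (2.2). For the upper estimate we start with a classical product of Paley–Wiener and Ingham (see [21]):

$$\phi(t):=\prod_{j\ge0}\Big(\frac{\sin(e2^{-j}t)}{e2^{-j}t}\Big)^{\lceil Q(2^{j+1}\sqrt d)\rceil}.$$

By (1.2), $\phi$ is the Fourier transform of a compactly supported probability measure. Using the $j$th factor for $2^j\le|t|\le2^{j+1}$, we get $|\phi(t)|\le CW(\sqrt d\,|t|)$.

Average $\prod_i\phi(x_i)$ over rotations. Multiply the result by a radial function whose Fourier transform lies in $C_c^\infty$ and equals $1$ on a sufficiently large ball. We obtain a radial $\Phi$ with

$$\hat\Phi\in C_c^\infty,\qquad f=f*\Phi,\qquad|\Phi|\le Cw.$$

In polar coordinates,

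$$\Phi(x)=\int_{\mathbb S}g(\theta\cdot x)\,d\theta,\qquad g(t):=c_d\int_{\mathbb R}\hat\Phi(s,0,\dots,0)|s|^{d-1}e^{ist}ds.$$

Here $g\in C_0(\mathbb R)$, $|g'(t)|\le C\langle t\rangle^{-2}$, and $\|g^{(j)}\|_\infty\le C\tau^j$ for some $\tau>0$ and all $j$.

Put $T:=m/(e^2\tau)$. We may assume $T\ge1$. Cover $\{|x|\ge T\}$ by $O(n)$ cells $|x/|x|-\omega_0|\le1/T$. The argument of Case 2 of Lemma 3.2, with $K=1$ and $b=0$, shows that on each cell the functions $\theta\mapsto g(\theta\cdot x)$ form a regular class with envelope $C(1+T|\theta\cdot\omega_0|)^{-1}$. By (3.5), this envelope has squared norm at most $C/T$.

Apply Lemma 3.1 with $Z=\mathbb S$, $h=1$, $M\asymp n$, and $V$ the polynomials of degree less than $j:=\lceil m\rceil$ on $\mathbb S$. After the same passage to the limit as before, we get

$$N_\Phi(x)=\sum_ic_ig(\theta_i\cdot x)$$

with $O(n)$ terms, where $\sum|c_i|\le1$ and the rule $(c_i,\theta_i)$ is exact on $V$. For $|x|\ge T$,

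$$|\Phi(x)-N_\Phi(x)|\le C(nT)^{-1/2}\le Cm^{-d/2}.$$

For $|x|\le T$, Taylor's formula for $g$ and exactness on $V$ give

$$|\Phi(x)-N_\Phi(x)|\le C(\tau T)^j/j!\le Ce^{-m}.$$

Let $f_0:=f1_{B_{T/2}}$ and $N:=f_0*N_\Phi$. This is a sum of ridge functions with the same directions, and

$$f-N=f_0*(\Phi-N_\Phi)+(f-f_0)*\Phi.$$

Since $\|f-f_0\|_1\le Cm^{-d/2}$, we have $\|f-N\|_\infty\le Cm^{-d/2}$. For $|x|\le T/4$ we have the better estimate

$$|f(x)-N(x)|\le Ce^{-m}+Cm^{-d/2}W(T/4).$$

The first term is absorbed by the second, because (1.2) and monotonicity imply $Q(t)=o(t)$. Thus $\|w(f-N)\|_\infty\le Cm^{-d/2}W(T/4)$. Replacing $n$ by a fixed fraction of $n$ completes the proof. □

**Remark 4.1.** For $Q(t)=(1+t)^\alpha$ with $0<\alpha<1$, one of the examples in [4], polynomials are not dense. For the functions of Theorem 4.2 we get $\log(1/E_n(f)_w)\asymp n^{\alpha/(d-1)}$ as $n\to\infty$. By (2.2), no nonzero function in $L^2$ admits a larger order.

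## 5. Example

Let $\sigma=\tanh$, and let $f$ be any nonzero Schwartz function, for instance $e^{-|x|^2}$. For $w=\langle x\rangle^{-\beta}$, Theorem 4.1 gives $E_n^\sigma(f)_w\asymp n^{-\gamma}$, with the exponents in Table 1.

**Table 1.** Exact exponents $\gamma=(d+2\beta)/(2d-2)$.

| | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| $\beta=0$ | $1$ | $3/4$ | $2/3$ | $5/9$ |
| $\beta=1$ | $2$ | $5/4$ | $1$ | $2/3$ |
| $\beta=2$ | $3$ | $7/4$ | $4/3$ | $7/9$ |

The saturation disappears as soon as a second hidden layer is allowed. Take $N$ from (3.2), put $R:=\sqrt m$, and define

$$\chi(x):=s\sum_{i=1}^d\sum_\pm\big(1+\tanh(s(\pm x_i-2R))\big),\qquad \tilde N:=\frac{\tanh(\chi+\eta N)-\tanh\chi}\eta .$$

This network has $n+2d$ neurons in its first hidden layer and two in its second. As $\eta\to0$, it tends uniformly to $N/\cosh^2\chi$. As $s\to\infty$, we have $\chi\to0$ uniformly on $[-R,R]^d$, while $\chi\ge s$ outside $[-2R,2R]^d$. Hence, for suitable $s$ and $\eta$,

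$$\|f-\tilde N\|_\infty\le\sup_{[-2R,2R]^d}|f-N|+\varepsilon_f(R)+m^{-\beta}\le Cm^{-\beta/2}.$$

Since $\beta$ is arbitrary, every nonzero Schwartz function needs $\asymp\varepsilon^{-2+2/d}$ neurons with one hidden layer, but only $O(\varepsilon^{-\delta})$, for each $\delta>0$, with two.

## 6. Conclusions

On $\mathbb R^d$, shallow networks approximate every nonzero sufficiently smooth and decaying function with the exact uniform order $n^{-d/(2d-2)}$. The cause is that $n$ directions can follow such a function only up to a distance of order $n^{1/(d-1)}$. The same distance governs the weighted rates, including those for weights where polynomials are not dense.

Several cases remain open here. These are the borderline smoothness $r=d\gamma$, which includes $r=d=2$ in (3.4), and the weighted uniform order for ReLU when $\beta\ge1-3/(2d)$. We also do not know whether the upper estimate in (4.2) holds for a fixed standard activation.
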